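# The asymmetry parameter of the Clayton-like spatial copula is asymptotically forced to be an integer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clayton random field of Bevilacqua, Alvarado and Caamaño-Carrillo is indexed by an arbitrary correlation function and an integer asymmetry parameter $\nu$. Its bivariate copulas, which are all that pairwise likelihood uses, are defined for every real $\nu>0$. One may therefore hope that another construction produces these copulas without the integer restriction.

We show that no construction does so for all correlation functions. There is a real-analytic stationary correlation function on the line for which a random field with these bivariate copulas can exist only if the distance from $\nu$ to the integers is at most $c_\alpha\nu^{-\alpha}$, for every $\alpha>0$. In particular, the possible values of $\nu$ lie in a set of finite Lebesgue measure. Nothing is assumed about the higher-order distributions of the field. Each excluded value is also excluded by a smooth, compactly supported correlation function in every dimension. The constants $c_\alpha$ are not made explicit, and non-integer values that satisfy the bound are not decided in general.

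## 1. Introduction

Copula random fields allow the marginal distribution of geo-referenced data to be modeled separately from their dependence. The main difficulty is consistency: copulas chosen for different groups of sites must belong to one random field. See [4] for a recent review. Matheron [11] pointed out that a plausible family of bivariate distributions may belong to no random field at all. Emery and Lantuéjoul [6] give general criteria for the related problem of prescribing moments and a range of values.

Bevilacqua, Alvarado and Caamaño-Carrillo [2] introduced the Clayton random field

$$U_\nu(\boldsymbol s)=\left\{\frac{G_\nu(\boldsymbol s)}{G_\nu(\boldsymbol s)+G_2(\boldsymbol s)}\right\}^{\nu/2},\qquad \nu\in\mathbb N=\{1,2,\dots\}. \tag{1}$$

Here $2G_\nu$ and $2G_2$ are independent sums of $\nu$ and of two squared independent standard Gaussian fields with a common correlation function $\rho$. The parameter $\nu$ controls the reflection asymmetry. The authors observe that the bivariate density makes sense for real $\nu$, whereas existence of the field is guaranteed only for integers. For this reason they fix $\nu$, or propose to round its estimate.

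Much is known about one way of removing this restriction. It consists in giving $G_\nu$ the Laplace transform $\det(I+TR)^{-\nu/2}$, where $R$ is the correlation matrix of the sites and $T$ is diagonal. Griffiths [8] and Bapat [1] characterized the matrices $R$ for which this works for all $\nu>0$. It works for all $R$ only when $\nu$ is an integer, as follows from Brändén [3]; see also [7, 16].

These results concern one particular multivariate distribution. A field with the bivariate copulas of (1) need not have that distribution, and need not be a ratio of two fields. To our knowledge, no published result excludes any value of $\nu$ when only the bivariate copulas are prescribed.

In this paper we prove that the bivariate copulas alone, for a suitable correlation function, force a large $\nu$ to be closer to an integer than any power of $1/\nu$. The proof starts from an arbitrary field and recovers from it, up to a very small error, a quadratic form that plays the role of $G_\nu$.

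Section 2 states the problem, Section 3 gives the results, and Section 4 applies them to the construction and estimation of the model. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Clayton-like copulas with a real parameter

For $a>0$ and $r\in[-1,1]$, let $\mathcal K_{a,r}$ be the bivariate gamma distribution of Kibble [10], with Laplace transform

$$\{1+s+t+(1-r^2)st\}^{-a}. \tag{2}$$

Throughout, $a=\nu/2$. Take independent pairs $(N,N')\sim\mathcal K_{1,r}$ and $(H,H')\sim\mathcal K_{a,r}$, and let $C_{\nu,r}$ be the distribution function of

$$\left(\Big\{\frac{H}{H+N}\Big\}^{a},\ \Big\{\frac{H'}{H'+N'}\Big\}^{a}\right).$$

This is the copula of [2]. For $|r|<1$ its density is

$$(1-r^2)^{a+1}F_4\big(a+1,a+1;a,1;\,r^2(uu')^{1/a},\,r^2(1-u^{1/a})(1-u'^{1/a})\big),$$

where $F_4$ is the Appell function. The copula depends continuously on $r$ in the uniform norm. It is the independence copula at $r=0$, and its two coordinates coincide at $r=\pm1$.

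**Definition.** For a stationary correlation function $\rho$ on $\mathbb R^d$, let $\mathcal A(\rho)$ be the set of $\nu>0$ for which some random field $U$ satisfies

$$(U(\boldsymbol s),U(\boldsymbol s'))\sim C_{\nu,\rho(\boldsymbol s-\boldsymbol s')}\qquad\text{for all }\boldsymbol s,\boldsymbol s'\in\mathbb R^d.$$

By (1), $\mathcal A(\rho)$ contains $\mathbb N$. It equals $(0,\infty)$ for the exponential correlation on the line, as follows from the discussion in [2, Section 2].

Two natural tests cannot detect that a value is missing from $\mathcal A(\rho)$. First, on any $n\le\nu+1$ sites the diagonal of a Wishart matrix supplies $G_\nu$, so an obstruction needs more than $\nu+1$ sites.

Second, let $\Pi_k$ project functions of $(N,H)$ onto the span of the products of Laguerre polynomials of total degree $k$. Kibble's expansion gives

$$\mathrm E\{f(N,H)g(N',H')\}=\sum_{k\ge0}r^{2k}\langle\Pi_kf,\Pi_kg\rangle. \tag{3}$$

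By the Schur product theorem, all the covariance and cross-covariance kernels implied by $C_{\nu,\rho(\cdot)}$ are therefore jointly positive semidefinite, for every real $\nu$.

## 3. Restrictions on the asymmetry parameter

A compact set $\Lambda\subset\mathbb R$ is a *Kronecker set* if every continuous function of modulus one on $\Lambda$ is a uniform limit of functions $\omega\mapsto e^{is\omega}$, $s\in\mathbb R$. There is a Kronecker set homeomorphic to $\{0,1\}^{\mathbb N}$ [15, Theorem 5.2.2]. Fix one, let $\sigma$ be the fair coin-tossing measure on it, and put

$$\rho_0(h)=\int_\Lambda\cos(h\omega)\,d\sigma(\omega),\qquad h\in\mathbb R.$$

This correlation function is real-analytic. Its spectral measure has no atoms, so the underlying Gaussian process is ergodic.

**Theorem 1.** *For every $\alpha>0$ there is a constant $c_\alpha$ such that*

$$\operatorname{dist}(\nu,\mathbb N)\le c_\alpha\,\nu^{-\alpha}\qquad\text{for all }\nu\in\mathcal A(\rho_0).$$

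The case $\alpha=2$ gives the following.

**Corollary 1.** *The set $\mathcal A(\rho_0)$ is contained in a set of finite Lebesgue measure. For each $\theta\in(0,1)$, it contains only finitely many of the numbers $n+\theta$, $n\in\mathbb N$.*

Thus there is no threshold above which the parameter can be made continuous for all correlation functions, even on the line.

The function $\rho_0$ does not decay at infinity. The next result shows that the obstruction survives tapering, and that it also rules out sufficiently accurate approximations.

**Theorem 2.** *Let $\nu\notin\mathcal A(\rho_0)$. There are sites $s_1,\dots,s_n\in\mathbb R$ and $\eta>0$ with the following property. If $r_{ij}\in[-1,1]$ and $|r_{ij}-\rho_0(s_i-s_j)|\le\eta$ for all $i<j$, then every random vector in $[0,1]^n$ satisfies*

$$\max_{i<j}\ \sup_{u,u'}\big|\Pr(U_i\le u,\,U_j\le u')-C_{\nu,r_{ij}}(u,u')\big|\ge\eta.$$

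*Consequently, for any $d\ge1$ and any continuous stationary correlation function $\varphi$ on $\mathbb R^d$, we have $\nu\notin\mathcal A(\rho)$ for $\rho(\boldsymbol h)=\rho_0(h_1)\varphi(\boldsymbol h/b)$ and all sufficiently large $b$.*

The taper $\varphi$ may be a Generalized Wendland function, or an infinitely differentiable function with compact support. A sufficiently small nugget effect does not remove the obstruction either.

Near zero, a much cruder argument excludes an explicit interval.

**Proposition 1.** *No $\nu\le0.003$ belongs to $\mathcal A(\rho_0)$.*

### 3.1. Geometry of the proof

From a field with the required copulas we build a random even function $X$ on a high-dimensional Gaussian space. At correlated inputs it has nearly the bivariate distributions of $aN/H$. For large $\nu$, it is close to $|z|^2/2$, where $z$ consists of two coordinates. Its zero set is then essentially a graph $z=W(y)$ over the remaining coordinates, and $W$ is odd.

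The bivariate distributions bound the Gaussian area of this graph by that of a linear subspace. Among odd graphs close to a subspace, the linear ones have the least area. Hence the zero set is flat. Near it, $X$ behaves like $|z|^2/\{2w(y)\}$. The bivariate distributions then show that $aw$ is a quadratic polynomial with the first four moments of $H$, which forces $2a$ to be an integer. Each step holds up to an arbitrarily high power of $1/\nu$.

The passage to Gaussian space uses the invariance principle of [12]. The area comparison, which we prove directly, is a local counterpart of Gromov's waist inequality [9]. The final combination of moments is the one used for gamma approximation on Wiener chaos [13].

## 4. Application to construction and estimation

For fields that keep the ratio form (1), Theorem 1 gives an exact answer for all $\nu$.

**Corollary 2.** *Let $G_2$ have underlying correlation $\rho_0$. There is a positive random field $M$, independent of $G_2$, such that $\{M/(M+G_2)\}^{\nu/2}$ has the bivariate distributions $C_{\nu,\rho_0(\cdot)}$ if and only if $\nu\in\mathbb N$.*

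The results also bear on pairwise likelihood. For the parameters and sites of Theorem 2, each pair has a valid copula, but these copulas are not the margins of any joint distribution. A non-integer estimate of $\nu$ therefore needs an existence argument specific to the fitted correlation function. The rounding step of [2] cannot be dropped in general.

## 5. Concluding remarks

If the model is to accept every correlation function, then the integer restriction can be relaxed at most on a set of finite measure. This set shrinks to the integers faster than any power of $1/\nu$.

We have not proved that $\mathcal A(\rho_0)=\mathbb N$. The constants in Theorem 1 are not computed, so it does not decide a given moderate value such as $\nu=5/2$. Our results also do not determine $\mathcal A(\rho)$ for the Matérn or Generalized Wendland functions themselves.

## Appendix

### Notation and tools

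Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and write $\gamma(f)=\int f\,d\gamma$. Norms and inner products refer to $\gamma$, with $\|\cdot\|=\|\cdot\|_2$. For vectors and matrices, $|\cdot|$ is the Euclidean norm of the entries.

Put $\mathcal L=(\Delta-x\cdot\nabla)/2$, and let $\Pi_k$ project onto the Hermite polynomials of degree $2k$. Thus $\mathcal L=-k$ on the range of $\Pi_k$. By Mehler's formula, (3) also holds for even functions of two $r$-correlated standard Gaussian vectors.

We use the same symbols for functions of $(N,H)$, where

$$\mathcal L=N\partial_N^2+(1-N)\partial_N+H\partial_H^2+(a-H)\partial_H.$$

Again $\mathcal L=-k$ on the range of $\Pi_k$. We write $L_i$ for the orthonormal Laguerre polynomials of $N$, so that $L_i(0)=1$, and we set

$$V=H/a,\qquad X_*=N/V.$$

In both settings let $\Gamma(f)=\frac12\mathcal Lf^2-f\mathcal Lf$. On Gaussian space, $\Gamma(f)=|\nabla f|^2/2$. At a point where $f=c$, the chain rule gives $\mathcal L^l(f-c)^{2l}=(2l)!\,\Gamma(f)^l$. Hence

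$$(2l)!\,\Gamma(f)^l=\sum_{j=0}^{2l}(-1)^j\binom{2l}{j}f^{2l-j}\,\mathcal L^lf^j. \tag{4}$$

We use three published results, all independent of $D$.

**(T1) Hypercontractivity** [14, Chapters 9 and 11]. A polynomial $f$ of degree at most $n$ satisfies $\|f\|_p\le(p-1)^{n/2}\|f\|$ for $p\ge2$. This holds on Gaussian space and on $\{-1,1\}^D$ with the uniform measure.

**(T2) Anticoncentration** [5]. A nonzero polynomial $f$ of degree at most $n$ satisfies $\gamma(|f|\le t\|f\|)\le Cn\,t^{1/n}$, with an absolute constant $C$.

**(T3) Invariance** [12, Section 3]. Let $f=\sum_S\hat f(S)\prod_{i\in S}x_i$ have degree at most $n$ and norm at most one. Put $\mathrm{Inf}_i(f)=\sum_{S\ni i}\hat f(S)^2$. Fix $n$, $s$, $t$ and $r\in[0,1)$. The values of $\mathrm E\,e^{isf(x)+itf(x')}$ for $r$-correlated uniform sign vectors and for $r$-correlated standard Gaussian vectors differ by an amount that tends to zero with $\max_i\mathrm{Inf}_i(f)$. This is the invariance principle applied to $sf(x)+tf(x')$ with the independent blocks $(x_i,x_i')$.

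### Two lemmas

Below, $D$ runs through the powers of two.

**Lemma 1.** *If $\nu\in\mathcal A(\rho_0)$, then for each $D$ there is a random even function $U:\{-1,1\}^D\to[0,1]$ with $(U(x),U(x'))\sim C_{\nu,\,x\cdot x'/D}$ for all $x,x'$.*

*Proof.* Split $\Lambda$ into $D$ cylinder sets of measure $1/D$. For $x\in\{-1,1\}^D$, the function equal to $x_i$ on the $i$th set is continuous. It can therefore be approximated uniformly by some $e^{is_x\omega}$. As the approximations improve, $\rho_0(s_x-s_{x'})\to x\cdot x'/D$. Take a weak subsequential limit of the values of the field at the sites $s_x$. The limit is even because the coordinates of $C_{\nu,-1}$ coincide. ∎

Let $x,x'$ be $r$-correlated uniform sign vectors, independent of $U$. By the law of large numbers,

$$(U(x),U(x'))\to C_{\nu,r}\quad\text{in distribution as }D\to\infty. \tag{5}$$

**Lemma 2.** *Let $\nu\in\mathcal A(\rho_0)$ and $\nu>32$. There are random even functions $X_D\ge0$ on $\mathbb R^D$, each with finitely many realizations, such that:*

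1. *every realization has, under $\gamma$, the distribution of $X_*$;*
2. *for each $k$, and all $f_1,f_2$ with $f_1(X_*),f_2(X_*)$ square integrable,*

$$\mathrm E\langle\Pi_kf_1(X_D),\Pi_kf_2(X_D)\rangle\to\langle\Pi_kf_1(X_*),\Pi_kf_2(X_*)\rangle.$$

*Proof.* Here $\nu$ is fixed. Take $U$ from Lemma 1 and round its values to multiples of $1/D$. This preserves evenness and (5). Identify $U$ with its multilinear expansion.

By (2), $H-H'$ is distributed as $(1-r^2)^{1/2}$ times a fixed variable with all moments finite, and so is $N-N'$. Also $1/H\in L^{16}$, and $t\mapsto(1+t/a)^{-a}$ is 1-Lipschitz on $[0,\infty)$. Hölder's inequality then gives

$$\int(u-u')^4\,dC_{\nu,r}=O\{(1-r)^2\}.$$

Flipping one coordinate corresponds to $r=1-2/D$. By Jensen's inequality, $\mathrm E\sum_i\mathrm{Inf}_i(U)^2=O(1/D)$. Moreover, (5) gives

$$\limsup_{D\to\infty}\,(1-r^n)\,\mathrm E\sum_{|S|>n}\hat U(S)^2\le\frac12\int(u-u')^2\,dC_{\nu,r}.$$

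Letting $n\to\infty$ and then $r\to1$ shows that the terms of high degree are negligible in mean square. Their norm is the same for sign and Gaussian inputs. Applying (T3) conditionally on $U$ to the terms of low degree, we conclude that (5) also holds for Gaussian inputs, for $0\le r<1$.

Put $\tilde U=U+x_1^2/D$. This is a nonconstant even polynomial, so its distribution function $F$ under $\gamma$ is continuous. The case $r=0$ gives $\mathrm EF(u)\to u$ and $\mathrm EF(u)^2\to u^2$ for $0\le u\le1$. By monotonicity, $F$ converges uniformly, in probability, to the uniform distribution function. So $F(\tilde U)$ still satisfies (5), and each of its realizations is exactly uniform.

Set $X_D=a\{F(\tilde U)^{-1/a}-1\}$. Assertion 1 holds. For bounded continuous $f_1,f_2$, (3) and (5) show that the power series

$$\sum_kr^{2k}\,\mathrm E\langle\Pi_kf_1(X_D),\Pi_kf_2(X_D)\rangle$$

converge on $[0,1)$ to the corresponding series for $X_*$. Their coefficients are uniformly bounded, so each coefficient converges. Assertion 1 extends this to square integrable functions by density. ∎

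### Proof of Theorem 1

Fix an integer $J\ge64$ and put

$$\varepsilon=a^{-1/2},\qquad\delta=\varepsilon^{1/8},\qquad\tau=\varepsilon^J,\qquad K=60J.$$

We show that $\operatorname{dist}(\nu,\mathbb N)=O(\nu^{5/2-J/32})$ for all sufficiently large $\nu\in\mathcal A(\rho_0)$. Since $J$ is arbitrary, this proves the theorem.

Implied constants depend only on $J$. They do not depend on $a$, $D$ or the realization. All degrees, exponents and indices $k$ used below are bounded in terms of $J$, and $a$ is large in terms of $J$. In an identity between functions, $O(\cdot)$ refers to $\|\cdot\|$ unless the identity is stated pointwise.

For polynomials on Gaussian space, (T1) gives $\|fg\|=O(\|f\|\|g\|)$. We also have $\|\mathcal Lf\|=O(\|f\|)$. If $f$ is expanded in powers of two of its coordinates, each coefficient has norm $O(\|f\|)$, by the Hermite expansion in those coordinates. We use these facts without comment.

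**Step 1. Computations for $X_*$.** Let $q(t)=\sum_{i<K}(1-t)^i$, so that $tq(t)=1-(1-t)^K$. Put

$$P_*=Nq(V),\qquad g_*=\tau^{-1}e^{-X_*/\tau}.$$

The polynomial $P_*$ has degree $K$, and $\Gamma(P_*)=Nq(V)^2+\varepsilon^2N^2Vq'(V)^2$. Since $\|V-1\|_p=O(\varepsilon)$ and $\|1/V\|_p=O(1)$,

$$\|X_*-P_*\|_p=O(\tau^{60}),\qquad\|X_*-N\|_p+\|\Gamma(P_*)-P_*\|_p=O(\varepsilon). \tag{6}$$

The Laplace transform of $L_i$ gives $g_*=\sum_iL_i(N)\,V(1+\tau V)^{-i-1}$. Hence $\mathrm Eg_*=1+O(\tau)$, and for $k\ge1$,

$$\Pi_kg_*=L_k(N)+(V-1)L_{k-1}(N)+O(\tau).$$

The same expansion gives $\langle g_*,G\rangle=\mathrm E\{VG(0,H)\}+O(\tau\|G\|)$ for a polynomial $G$. At $N=0$ we have $\mathcal L^jP_*^j=j!^2q(V)^j$. Therefore, for $k\ge1$ and $j\ge0$,

$$\|\Pi_kg_*\|^2=1+1/a+O(\tau),\qquad\langle g_*,\mathcal L^jP_*^j\rangle=j!^2\,\mathrm E\{Vq(V)^j\}+O(\tau). \tag{7}$$

Finally, $X_*$ is independent of $N+H$. So $\Pi_1g_*$ and $\Pi_1X_*\ne0$ are both orthogonal to $N+H-1-a$ in the two-dimensional range of $\Pi_1$. It follows that $\Pi_1g_*=\kappa\Pi_1X_*$ for some number $\kappa$.

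**Step 2. Transfer to Gaussian space.** Let $X=X_D$, with $D$ so large that the finitely many instances of Lemma 2 used below hold with error at most $\tau^{120}$. Put

$$P=\sum_{k\le K}\Pi_kX,\qquad g=\tau^{-1}e^{-X/\tau}.$$

By (6), $\mathrm E\|X-P\|^2=O(\tau^{120})$. Every realization has $\|X\|_p+\|P\|_p=O(1)$. Hölder's inequality and interpolation between $L^2$ and $L^8$ give

$$\|X^j-P^j\|=O(\|X-P\|_4)=O(\|X-P\|^{1/3}),$$

so $\mathrm E\|X^j-P^j\|=O(\tau^{20})$.

Now $\langle f,\mathcal L^lP^j\rangle=\sum_{k\le jK}(-k)^l\langle\Pi_kf,\Pi_kP^j\rangle$. In this finite sum, replace $P$ by $X$, apply Lemma 2, and then replace $X_*$ by $P_*$. We obtain

$$\mathrm E\langle P^i,\mathcal L^lP^j\rangle=\langle P_*^i,\mathcal L^lP_*^j\rangle+O(\tau^{20}) \tag{8}$$

and, from (7),

$$\mathrm E\|\Pi_kg\|^2=1+1/a+O(\tau),\qquad\mathrm E\langle g,\mathcal L^jP^j\rangle=j!^2\,\mathrm E\{Vq(V)^j\}+O(\tau). \tag{9}$$

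By (4), (6) and (8), $\mathrm E\,\gamma[\{\Gamma(P)-P\}^{20J}]=O(\tau^{20})$. The inequalities of Jensen and Markov show that, with probability $1-O(\tau^{10})$,

$$\|X-P\|\le\tau^{50},\qquad|\gamma\{\Gamma(P)-P\}|\le\varepsilon^{1/2},\qquad\|\Pi_1g-\kappa\Pi_1X\|\le\tau. \tag{10}$$

Let $\mathrm E'$ denote expectation conditional on (10). The variables on the left of (9) are $O(\tau^{-2})$ for every realization, so (9) also holds with $\mathrm E'$ on the left. From now on we consider only realizations that satisfy (10).

**Step 3. A first approximation.** By (6) and (10), the mean and variance of $P$ under $\gamma$ are $1+O(\varepsilon)$. Since $\gamma\{\Gamma(P)\}=\sum_kk\|\Pi_kP\|^2$, (10) gives $\sum_{k\ge2}\|\Pi_kP\|^2=O(\varepsilon^{1/2})$. Thus $\|X-1-\Pi_1X\|_4=O(\varepsilon^{1/4})$.

Rotate the coordinates so that $\Pi_1X=\frac12\sum_i\beta_i(x_i^2-1)$. Its $l$th cumulant is $(l-1)!\sum_i\beta_i^l/2$, while that of $N$ is $(l-1)!$. Hence $\sum_i\beta_i^l=2+O(\delta^2)$ for $l=2,3,4$, and so $\sum_i\beta_i^2(1-\beta_i)^2=O(\delta^2)$. For real $t$,

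$$\operatorname{dist}(t,\{0,1\})\le2|t(1-t)|. \tag{11}$$

Therefore $\beta$ is within Euclidean distance $O(\delta)$ of a vector of zeros and ones, which must have exactly two ones. Call these two coordinates $z$ and the others $y$. Then

$$P(z,y)=|z|^2/2+R(z,y),\qquad R\text{ even},\qquad\|R\|=O(\delta).$$

**Step 4. The zero set.** Define $W^{(0)}=0$ and $W^{(i+1)}(y)=-\nabla_zR(W^{(i)}(y),y)$. By induction these are odd polynomials, with $\|W^{(i)}\|=O(\delta)$ and $\|W^{(i+1)}-W^{(i)}\|=O(\delta^{i+1})$. Moreover, $\nabla_zP(W^{(i)},y)=W^{(i)}-W^{(i+1)}$.

Put $W=W^{(80J)}$ and expand in $v=z-W(y)$:

$$P=m_0(y)+m_1(y)\cdot v+\tilde P,\qquad\tilde P=\tfrac12v^\top M(y)v+R_3(v,y).$$

Here $\|m_1\|=O(\tau^{10})$. The symmetric matrix $M$ is even in $y$, and $\|M-I\|=O(\delta)$. The remainder $R_3$ contains only terms of degree at least three in $v$, and its coefficients have norm $O(\delta)$.

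Let $B$ be the set of $y$ at which $|m_1|\le\tau^9$ and at which $|W|$, $|M-I|$ and the moduli of the coefficients of $R_3$ are at most $\delta^{1/2}$. Let

$$\mathcal R=\{y\in B,\ |v|\le\log(1/\varepsilon)\}.$$

By (T1), Markov's inequality and the Gaussian tail bound, the complements of $B$ and $\mathcal R$ have measure $O(\tau^{100})$. Put $t=\tau^4$. Pointwise on $\mathcal R$,

$$|v|^2/4\le\tilde P\le|v|^2,\qquad|R_3|\le|v|^3,\qquad|m_1\cdot v|\le t. \tag{12}$$

Call a point *regular* if it lies in $\mathcal R$ and $|X-m_0-\tilde P|\le2t$ there. By (10), the other points have measure $O(\tau^{92})$.

Suppose $y\in B$ and $m_0(y)<-3t$. Since $X\ge0$, no point with this $y$ and $|v|^2\le t$ is regular. This disc has Gaussian measure at least a constant times $t$. Hence $\gamma(m_0<-3t)=O(\tau^{88})$.

On the other hand, $\gamma(X\le t)=1-(1+t/a)^{-a}\ge t/2$. A regular point with $X\le t$ and $m_0\ge-3t$ has $|m_0|\le3t$ and $|v|^2\le24t$. Therefore

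$$t/2\le12\,t\,\gamma(|m_0|\le3t)+O(\tau^{88}).$$

So $\gamma(|m_0|\le3t)\ge1/25$, and (T2) yields $\|m_0\|=O(t)$. Consequently

$$\|P-\tilde P\|+\|X-\tilde P\|=O(\tau^4). \tag{13}$$

**Step 5. Integration near the zero set.** We claim that, for a polynomial $G$,

$$\langle g,G\rangle=\int_B\frac{e^{-|W|^2/2}}{\sqrt{\det M}}\,G(W(y),y)\,d\gamma(y)+O(\tau^{1/2}\|G\|). \tag{14}$$

On $\mathcal R$, both $X$ and $\tilde P$ are nonnegative, so $|g-\tau^{-1}e^{-\tilde P/\tau}|\le\tau^{-2}|X-\tilde P|$. By (13), up to an error $O(\tau^2\|G\|)$, the left side of (14) is the integral over $y\in B$ of

$$\frac1{2\pi\tau}\int_{|v|\le\log(1/\varepsilon)}e^{-\tilde P/\tau}\,\phi_y(W+v)\,dv,\qquad\phi_y(z)=e^{-|z|^2/2}G(z,y).$$

Let $\bar G(y)$ be the sum of the moduli of the coefficients of $G(\cdot,y)$. Then $\phi_y$ and its gradient are bounded by $O(\bar G(y))$. By (12),

$$\big|e^{-\tilde P/\tau}-e^{-v^\top Mv/(2\tau)}\big|\le\tau^{-1}|v|^3e^{-|v|^2/(4\tau)}.$$

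The inner integral is therefore $\phi_y(W)/\sqrt{\det M}+O(\tau^{1/2}\bar G(y))$. Since $\|\bar G\|=O(\|G\|)$, the claim follows.

**Step 6. The zero set is flat.** Write $M=uI+M_0$, with $u=\frac12\operatorname{tr}M$. Then $\det M=u^2-|M_0|^2/2$. The polynomial $\tilde P$ vanishes to second order on $\{v=0\}$, so there

$$\mathcal L\tilde P=u+\frac12\sum_{i,j=1}^2M_{ij}\,\nabla W_i\cdot\nabla W_j.$$

On $B$ we have $u/\sqrt{\det M}\ge1+|M_0|^2/(4u^2)$, and $M-I$ and $W$ are uniformly small. For $G=\mathcal L\tilde P$, the integrand of (14) is thus at least

$$1-\tfrac12|W|^2+\tfrac15|M_0|^2+\tfrac25|\nabla W|^2.$$

This polynomial has norm $O(1)$, because $|\nabla W|^2=2\Gamma(W_1)+2\Gamma(W_2)$. Its integral over the complement of $B$ is negligible. Using (13), we get

$$\langle g,\mathcal LP\rangle\ge1-\tfrac12\|W\|^2+\tfrac15\|M_0\|^2+\tfrac25\|\nabla W\|^2-O(\tau^{1/2}). \tag{15}$$

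Next take $G=z_i\,(e\cdot y)$, where $e$ is a unit vector. It lies in the range of $\Pi_1$ and is orthogonal to the diagonal form $\Pi_1X$. By (10), $|\langle g,G\rangle|\le\tau$. The weight in (14) is $1+O(\delta^{1/2})$ pointwise on $B$, so

$$|\langle W_i,e\cdot y\rangle|=O(\delta^{1/2}\|W\|+\tau^{1/2}).$$

Taking the supremum over $e$ gives the same bound for the norm of the Hermite component of degree one of $W$. Since $W$ is odd, all its other components have degree at least three. Hence $\|\nabla W\|^2\ge2\|W\|^2-O(\tau)$, and (15) becomes

$$\langle g,\mathcal LP\rangle\ge1+\tfrac15\big(\|W\|^2+\|M_0\|^2\big)-O(\tau^{1/2}).$$

But (9) gives $\mathrm E'\langle g,\mathcal LP\rangle=1+O(\tau)$. With $\zeta=\|W\|+\|M_0\|+\tau^{1/2}$, we conclude that

$$\mathrm E'\zeta=O(\tau^{1/4}). \tag{16}$$

**Step 7. Recovery of the denominator.** Let $w=q(u)$, an even polynomial in $y$ of norm $O(1)$. Pointwise on $B$, we have $1/u=w+O(\tau)$, and the weight in (14) is $1/u+O(|W|+|M_0|)$. Also $\|G(W,\cdot)-G(0,\cdot)\|=O(\|W\|\|G\|)$. Thus (14) and (13) give

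$$\langle g,G\rangle=\gamma\{w\,G(0,\cdot)\}+O(\zeta\|G\|),\qquad P=u|z|^2/2+R_3(z,y)+O(\zeta). \tag{17}$$

We first show that $w$ is nearly quadratic. Every polynomial $f(z)$ satisfies $f(0)=\sum_i\langle L_i(|z|^2/2),f\rangle$, as one sees by averaging over rotations. The function $L_i(|z|^2/2)$ lies in the range of $\Pi_i$. Testing (17) against the range of $\Pi_k$ therefore gives

$$\Pi_kg=\sum_{j\le k}L_{k-j}(|z|^2/2)\,\Pi_jw+O(\zeta),\qquad\|\Pi_kg\|^2=\sum_{j\le k}\|\Pi_jw\|^2+O(\zeta).$$

Use this with $k=1$ and with $k$ equal to a bound for the degree of $w$. By (9), the two values of $\mathrm E'\|\Pi_kg\|^2$ differ by $O(\tau)$. So $\mathrm E'\sum_{j\ge2}\|\Pi_jw\|^2=O(\tau^{1/4})$, by (16). Since also $\gamma(w)=\gamma(g)+O(\zeta)=1+O(\zeta)$,

$$\mathrm E'\|w-1-\Pi_1w\|=O(\tau^{1/8}). \tag{18}$$

We now find the moments of $w$. The only part of $\mathcal L$ that lowers the order of vanishing at $z=0$ is $\Delta_z/2$, and $(\Delta_z/2)^j(|z|^2/2)^j=j!^2$. Hence (17) gives $(\mathcal L^jP^j)(0,\cdot)=j!^2u^j+O(\zeta)$. Together with (9) and (16), this yields

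$$\mathrm E'\gamma(wu^j)=\mathrm E\{Vq(V)^j\}+O(\tau^{1/4}),\qquad0\le j\le3K.$$

For $1\le l\le4$, the function $w^l=w\,q(u)^{l-1}$ is a fixed linear combination of the $wu^j$. Moreover, $q(q(t))-t$ is divisible by $(1-t)^K$, because $q(t)-1/t$ vanishes to order $K$ at $t=1$. Therefore

$$\mathrm E'\gamma(w^l)=\mathrm E\{V\,q(q(V))^{l-1}\}+O(\tau^{1/4})=\mathrm EV^l+O(\tau^{1/4}). \tag{19}$$

**Step 8. Integrality.** After a rotation of $y$, write

$$Q=a\,\Pi_1w=\frac12\sum_i\lambda_i(y_i^2-1),\qquad p_l=\sum_i\lambda_i^l.$$

By (18) and (19), $\mathrm E'\gamma(Q^l)=\mathrm E(H-a)^l+O(\nu^l\tau^{1/8})$ for $l=2,3,4$. These three moments of $Q$ are

$$p_2/2,\qquad p_3,\qquad3p_4+3p_2^2/4.$$

Those of $H-a$ are the same expressions with each $p_l$ replaced by $\nu$. Put $\theta=\nu^4\tau^{1/8}=O(\nu^{4-J/16})$. Expanding the squares gives

$$\mathrm E'\Big\{\sum_i\lambda_i^2(1-\lambda_i)^2+\tfrac14(p_2-\nu)^2\Big\}=O(\theta).$$

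For some realization, both terms are therefore $O(\theta)$. By (11), $\lambda$ is then within $O(\theta^{1/2})$ of a vector of zeros and ones. If that vector has $n$ ones, then

$$|\sqrt n-\sqrt\nu|\le|\sqrt n-\sqrt{p_2}|+|\sqrt{p_2}-\sqrt\nu|=O(\theta^{1/2}).$$

Since $\theta=O(1)$, it follows that $|n-\nu|=O(\nu^{1/2}\theta^{1/2})=O(\nu^{5/2-J/32})$. ∎

### Proof of Theorem 2

The Radon probability measures on $[0,1]^{\mathbb R}$ form a weakly compact set, and each bivariate constraint defines a closed subset of it. These subsets have empty intersection. Hence the constraints on some finite set of sites $s_1,\dots,s_n$ already have no solution.

For $r_{ij}=\rho_0(s_i-s_j)$, the infimum of the displayed discrepancy over all random vectors is positive. Otherwise a weak limit would solve these constraints. Since $C_{\nu,r}$ is continuous in $r$ in the uniform norm, a positive lower bound persists for nearby $r_{ij}$. The last assertion follows by placing the sites on the first axis, because $\varphi(\boldsymbol h/b)\to1$ as $b\to\infty$. ∎

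### Proof of Proposition 1

Let $\nu\in\mathcal A(\rho_0)$. Take $U$ from Lemma 1, and put $Y=U^{1/a}$ and $Y_*=H/(H+N)$. As in Lemma 2, (3) and (5) give

$$\mathrm E\sum_{|S|=2}\hat Y(S)^2\to\|\Pi_1Y_*\|^2=\frac a{(a+1)(a+2)^2}.$$

Here we used $\operatorname{cov}(Y_*,H)=-\operatorname{cov}(Y_*,N)=a/\{(a+1)(a+2)\}$.

By (T1) and duality, $\sum_{|S|=2}\hat Y(S)^2\le9\|Y\|_{4/3}^2$, with the norm taken on the cube. By (5) with $r=0$, the bounded variable $\|Y\|_{4/3}^{4/3}$ converges in probability to $\mathrm EY_*^{4/3}=a/(a+4/3)$. Hence

$$\frac a{(a+1)(a+2)^2}\le9\,(3a/4)^{3/2}.$$

For $a\le0.0015$, the left side exceeds $0.24a$ and the right side is below $0.23a$. ∎

### Proof of Corollary 2

For $\nu\in\mathbb N$, take $M=G_\nu$. Conversely, suppose that $M$ exists, and fix two sites. The pair of values of $\log G_2-\log M$ has the distribution of $(\log N-\log H,\log N'-\log H')$.

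The characteristic function of $(\log N,\log N')$ is real-analytic, so it is nonzero on a dense set. By independence and continuity, the pair of values of $M$ has the Kibble distribution with shape $\nu/2$.

By (2), adding an independent $G_n$ to $M$ changes this shape to $(\nu+n)/2$. Thus $\nu+n\in\mathcal A(\rho_0)$ for all $n\in\mathbb N$. Letting $n\to\infty$ in Theorem 1 shows that $\nu$ is an integer. ∎
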